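# THE TANGENT (LP-NEWTON) ITERATION FOR THE EXTERIOR POINT METHOD OF CENTRES IS NOT STRONGLY POLYNOMIAL

Claude

*Autonomous unpublished manuscript*

## SUMMARY

*The total number of minimizations needed by the exterior point method of centres is studied. For linear programs with an even number $n$ of variables and $m\ge 4n$ inequalities, the worst case number of tangent steps is shown to lie between $((m/n)^{n/2}-3)/5$ and $(em/n)^n$. An exponential lower bound follows for the LP-Newton method. One also holds for every procedure which sees only the minimized augmented cost and its derivatives, and which overshoots the optimum value a bounded number of times. The examples have coefficients of exponential length.*

*Two upper bounds for the tangent method delimit this behaviour. With an integer constraint matrix the number of steps is polynomial in the size of that matrix, for all real costs and right hand sides. With a uniformly perturbed right hand side the expected number is logarithmic in the number of constraints and in the ratio of the cost range to the perturbation, for every matrix.*

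## 1. INTRODUCTION

A constrained minimization that must be completed in limited time calls for a bound on the whole computation, which an asymptotic order of convergence does not supply. The exterior point method of centres replaces the constrained problem by a sequence of least squares problems indexed by a trial value $t$ of the optimum cost. This paper asks how many of them have to be solved.

The tangent rule for updating $t$ originates with Morrison [1] and Kowalik, Osborne and Ryan [2]. Lootsma [3] found it to be super-linearly convergent. For smooth non-degenerate convex problems Zmood [4] showed that the minimized augmented cost has a double zero at the optimum value, and deduced quadratic convergence. He also proposed interpolation rules intended to avoid overshooting that value, since the minimized augmented cost vanishes beyond it. These analyses are local. Global bounds for Newton's method on convex functions, logarithmic in the required accuracy, appear in Radzik [5] and Aravkin *et al.* [6].

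For linear programs with bounded variables the tangent rule coincides with the LP-Newton method. Fujishige, Hayashi, Yamashita and Zimmermann [7] introduced that method in the search for a strongly polynomial algorithm, and proved it finite for real data. For rational data, Li, Matsuno and Shi [8] bound the number of steps of a variant by a cubic in the length of the entire input. De Loera, Haddock and Rademacher [9] showed that Wolfe's algorithm, used for the inner problem, can take exponential time. To our knowledge it has remained undecided whether the number of *outer* steps is polynomial in the dimensions.

In this paper we show that it is not. The augmented cost of a small linear program can imitate a zero of order four over exponentially many orders of magnitude, and the tangent method crosses this range only at a linear rate (Theorem 4.1). Neither memory nor higher derivatives remove the difficulty. A procedure that sees only the minimized augmented cost and its derivatives must overshoot $\Omega(n/\log n)$ times on some problem if it is to finish in polynomially many steps (Theorem 4.2).

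The coefficients in these examples have exponentially many digits. For the tangent method this is unavoidable, because Theorem 4.3 bounds the number of steps by a polynomial in the size of an integer constraint matrix alone. Finally, Theorem 4.4 shows that a random right hand side makes the tangent method fast. It gives quadratic convergence with explicit constants for convex problems, without differentiability, and termination in logarithmically many steps for linear ones. Each inner minimization is assumed exact and counts as one step.

Our construction is a relative of the folding device of Ben-Tal and Nemirovski [10], and of the programs used by Allamigeon *et al.* [11] against log-barrier methods. The bound for integer matrices is of the kind introduced by Tardos [12], and counts scales in the manner of [5]. The perturbation analysis is in the spirit of Spielman and Teng [13].

## 2. PROBLEM DEFINITION AND PRELIMINARY RESULTS

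**PROBLEM MP.** Given a closed convex set $X\subset R^n$, convex functions $f_0,\dots,f_m$ on $R^n$ and a vector $b\in R^m$, find

$$\bar v=\min\{f_0(x)\mid x\in X,\ f_i(x)\le b_i,\ i=1,\dots,m\}.\tag{2.1}$$

The augmented cost function is

$$Q_t(x)=[\max(0,f_0(x)-t)]^2+\sum_{i=1}^m[\max(0,f_i(x)-b_i)]^2 .\tag{2.2}$$

A linear constraint may also be an equation, and its term is then $(f_i(x)-b_i)^2$. We write $x(t)$ for a minimizer of $Q_t$ over $X$, and put $Q(t)=Q_t(x(t))$ and $S(t)=\sqrt{Q(t)}$. The classical method has $X=R^n$. We call MP *linear* if the $f_i$ are linear and $X$ is a polyhedron.

Let $Z$ be the convex set of pairs $(\tau,y)\in R\times R^m$ for which some $x\in X$ with $f_0(x)\le\tau$ satisfies the constraints with right hand side $y$. We assume that $\bar v$ is finite and that $Z$ is closed. The latter holds when MP is linear, and when its admissible set is non-empty and compact.

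Then $S(t)$ is the Euclidean distance from $(t,b)$ to $Z$. Hence $S$ is convex, it vanishes exactly for $t\ge\bar v$, and $S(t)\le\bar v-t$ for $t<\bar v$. The nearest point of $Z$ is written $(t+\rho,b+r)$, so that

$$\rho=\rho(t)=\max(0,f_0(x(t))-t),\qquad S^2=\rho^2+|r|^2 .$$

**DEFINITION 2.1.** The *tangent method* starts from $t_0\le\bar v$ and, while $t_k<\bar v$, sets

$$t_{k+1}=\psi(t_k),\qquad \psi(t)=t+Q(t)/\rho(t).\tag{2.3}$$

Its number of steps $T$ is the first index with $t_T=\bar v$. We put $t_k=\bar v$ for $k>T$.

The next lemma is standard. The first inequality in (c) is Radzik's [5].

**LEMMA 2.1.** For $t<\bar v$ we have $\rho(t)>0$, and with $N=S/\rho$:

(a) $S'=-1/N$, so that (2.3) is Newton's method for $S$, and $t<\psi(t)\le\bar v$;

(b) $\rho$ is strictly decreasing;

(c) if $t_+=\psi(t)<\bar v$, then

$$\frac{S(t_+)}{S(t)}+\frac{N(t)}{N(t_+)}\le1,\qquad \rho(t_+)\le\frac{\rho(t)}4 .$$

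*Proof.* The nearest point is characterized by

$$\rho(\tau-t)+r^T(y-b)\ge S^2\quad\text{for all }(\tau,y)\in Z.\tag{2.4}$$

At $(\bar v,b)$ this gives $\rho>0$ and $\psi(t)\le\bar v$. The distance to a closed convex set is differentiable outside the set, and here $S'=-\rho/S$. This proves (a). Statement (b) follows from $\rho=S|S'|$ and convexity.

Convexity also gives $S(t)\ge S(t_+)+(t_+-t)/N(t_+)$, where $t_+-t=S(t)N(t)$. This is the first inequality of (c). The product of its two terms is $\rho(t_+)/\rho(t)$, which is therefore at most $1/4$. ∎

Suppose that $f_0=c^Tx$, the constraints are $Ax=b$, and $X$ is a box. Since $\rho>0$, the nearest point of $Z$ lies in the zonotope $\{(c^Tx,Ax)\mid x\in X\}$, and so it is also the nearest point of that zonotope. The supporting hyperplane (2.4) meets the line $y=b$ at $\psi(t)$. With $t_0=\min_Xc^Tx$, the tangent method is thus the *LP-Newton method* of [7], written for minimization.

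Two further facts will be needed. The first is a simple variant of the lemma on geometric sequences used in [5] and attributed to Goemans.

**LEMMA 2.2.** Let $b\in R^M$ and $\Delta\ge1$. The non-zero numbers $|y^Tb|$, with $y$ integral and $\|y\|_\infty\le\Delta$, are covered by $M$ intervals of the form $[\xi/\Theta,\xi]$, where $\Theta=(M\Delta)^M$.

*Proof.* Choose intervals greedily from the largest value. If $M$ do not suffice, there are values $\xi_i=|y_i^Tb|>0$, $i=0,\dots,M$, with $\xi_{i+1}<\xi_i/\Theta$. By Cramer's rule the $y_i$ satisfy a non-trivial linear relation with integer coefficients of modulus at most $M!\,\Delta^M$. Let $i$ be the first index with a non-zero coefficient. Then $i<M$, and $\xi_i\le M\cdot M!\,\Delta^M\xi_{i+1}\le\Theta\xi_{i+1}$, a contradiction. ∎

**THEOREM 2.1** (Hardy-Littlewood). Let $\nu$ be a finite positive Borel measure on $R$ and let $\Lambda>0$. The set of $y$ such that $\nu((y-s,y+s))>\Lambda s$ for some $s>0$ has Lebesgue measure at most $6\nu(R)/\Lambda$.

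*Proof.* See Rudin (Ref. 14, Theorem 7.4). ∎

## 3. PROPERTIES OF THE AUGMENTED COST FUNCTION

Throughout this section MP is linear, with $f_0=c^Tx$. We replace each equation by two inequalities, which does not change $Q_t$. All the inequalities, including those defining $X$, are written as a system $Ax\le b$ with $M$ rows. Let $D$ be the diagonal matrix with entry 1 for a row occurring in (2.2) and 0 for a row defining $X$.

For a set $I$ of rows and a number $\rho>0$, let $\Sigma(I,\rho)$ be the following system in $(x,r)\in R^n\times R^M$:

$$\begin{gathered}\rho c+A^Tr=0,\qquad r\ge0,\qquad Ax-Dr\le b,\\ (Ax-Dr)_i=b_i\ \ (i\in I),\qquad r_i=0\ \ (i\notin I).\end{gathered}\tag{3.1}$$

As $I$ varies, these are the Kuhn-Tucker conditions for minimizing $Q_t$ over $X$, where $t=c^Tx-\rho$. The vector $r$ holds the constraint violations and the multipliers of $X$. Every solution therefore determines a value $t<\bar v$ with $\rho(t)=\rho$ and $Q(t)=\rho^2+r^TDr$. We then call $I$ a *pattern* at $t$. Every $t<\bar v$ has a pattern.

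**LEMMA 3.1.** If $I$ is a pattern at both $t$ and $t'$, then $t'<\psi(t)$.

*Proof.* Let $(x,r,\rho)$ and $(x',r',\rho')$ be the corresponding solutions. Since $r$ vanishes outside $I$, we have $r^T(Ax'-Dr')=r^Tb$. Substituting $r^TA=-\rho c^T$ and $c^Tx'=t'+\rho'$ gives

$$\rho t'=-r^Tb-r^TDr'-\rho\rho'<-r^Tb .$$

The same identity with the two solutions equal reads $\rho t=-r^Tb-Q(t)$. Thus $-r^Tb=\rho\psi(t)$. ∎

**LEMMA 3.2.** If $X=R^n$, then for every $t$

$$Q(t)=\max\{-2(\rho t+b^Tr)-\rho^2-|r|^2\mid \rho\ge0,\ r\ge0,\ \rho c+A^Tr=0\}.\tag{3.2}$$

*Proof.* For $s\ge0$ we have $[\max(0,\alpha)]^2\ge2s\alpha-s^2$, with equality at $s=\max(0,\alpha)$. Summing over the terms of (2.2) shows that $Q(t)$ is at least the right hand side. The violations at $x(t)$ give equality, and they satisfy $\rho c+A^Tr=0$ because $x(t)$ is stationary. ∎

We now construct the example. Fix integers $d\ge1$ and $K\ge2$ with $H=K^d\ge3$, and let

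$$\lambda=8^d,\qquad \mu_j=\lambda^{K^{d-j}}\quad(j=0,\dots,d),\qquad \lambda^{-H}\le\omega\le\lambda^{-3}.$$

The variables are $p_1,\dots,p_d$ and $q_0,\dots,q_{d-1}$. With the constant $p_0=1$, put

$$\ell_{ji}=\mu_j^{-i}p_{j-1}+\mu_j^{\,i}q_{j-1},\qquad j=1,\dots,d,\quad i=0,\dots,K.$$

**PROBLEM LP($\omega$).** Minimize $-p_d$ over $X=R^{2d}$, subject to the non-negativity of all variables and to

$$q_0\le\omega^2,\qquad p_j\le\ell_{ji}\ \ (i\text{ even},\ 1\le j\le d),\qquad q_j\le\ell_{ji}/\mu_j\ \ (i\text{ odd},\ 1\le j<d).\tag{3.3}$$

There are at most $d(K+3)$ constraints. The admissible set is compact, contains the origin and has interior points.

**THEOREM 3.1.** For LP($\omega$) we have $-\lambda^2\omega\le\bar v\le-\omega$, and $S(t)\le t^2$ on $[-1,0]$. Moreover

$$S(t)\ge\frac{t^2}{2\lambda^4}\qquad\text{for }-1\le t\le-\lambda^3\omega .\tag{3.4}$$

*Proof.* Given $g\in[\omega,1]$, we define numbers $\theta_j\in[1/\mu_j,1]$, beginning with $\theta_0=g$. Since $\mu_{j-1}=\mu_j^K$, we may write $\theta_{j-1}=\mu_j^{-s}$ with $0\le s\le K$. Let $s'$ be the distance from $s$ to the nearest even integer in $[0,K]$, and set $\theta_j=\mu_j^{-s'}$. The distance to the nearest odd integer in $[0,K]$ is $1-s'$. Since $s'\le s$, we have $\theta_j\ge\theta_{j-1}\ge g$.

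Put $\hat p_j=g/\theta_j$ and $\hat q_j=g\theta_j$. Then

$$\hat p_0=1,\qquad \hat q_0=g^2,\qquad g^2\le\hat q_j\le\hat p_j,\qquad g\le\hat p_d\le\lambda g.\tag{3.5}$$

At these values $\ell_{ji}=g(\mu_j^{s-i}+\mu_j^{i-s})$, which lies between $g\mu_j^{|s-i|}$ and twice that number. Consequently

$$\hat p_j\le\min_{i\text{ even}}\ell_{ji}\le2\hat p_j,\qquad \hat q_j\le\min_{i\text{ odd}}\ell_{ji}/\mu_j\le2\hat q_j.\tag{3.6}$$

Let $x^g$ be the point with coordinates $\hat p_j,\hat q_j$, except that $p_d=g$. Its cost is $-g$. By (3.6) it satisfies every constraint but the first, which it violates by $g^2-\omega^2$. Taking $g=\omega$ gives $\bar v\le-\omega$, so that $S=0$ on $[-\omega,0]$. Taking $g=|t|$ gives $S(t)\le t^2$ on $[-1,-\omega]$.

For the lower estimate let $t\in[-1,0]$, $S=S(t)$ and $g=(\omega^2+S)^{1/2}$. We claim that $|t|\le\lambda^2g$. This is clear if $g>1$, so suppose $g\le1$.

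At $x(t)$ no constraint is violated by more than $S$, and $S\le g^2$. In particular $q_0\le\hat q_0$. The forms $\ell_{ji}$ have positive coefficients, so induction with (3.5) and (3.6) gives

$$p_j\le2\cdot3^{j-1}\hat p_j+S\le3^j\hat p_j,\qquad q_j\le2\cdot3^{j-1}\hat q_j+S\le3^j\hat q_j .$$

Also $-p_d-t\le S$. Hence $|t|\le3^d\lambda g+g\le\lambda^2g$, as claimed.

We have shown that $S(t)\ge t^2/\lambda^4-\omega^2$. This implies both $\bar v\ge-\lambda^2\omega$ and (3.4). ∎

Thus, on the range (3.4), $Q(t)$ lies between two constant multiples of $t^4$. We next show that this range can be cut short at many different places without changing $Q$ to the left of the cut.

**LEMMA 3.3.** Let $H\ge7$, $J=\lfloor(H-1)/6\rfloor$, and $\tau_j=\lambda^{5-6j}$ for every integer $j$. There are a function $Q_\infty$ and linear problems $P_1,\dots,P_J$, each with $X=R^{2d+2}$ and at most $d(K+3)+2$ inequalities, such that:

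(a) the function $Q$ of $P_j$ equals $Q_\infty$ on $(-\infty,-\tau_j]$;

(b) the optimum value $\bar v_j$ of $P_j$ satisfies $-\tau_j<\bar v_j\le-2\tau_{j+1}$.

*Proof.* Take LP($\omega$) with $\omega=\lambda^{-H}$, and let $A,b,c,Q,S$ refer to it. Put $U=\lambda^{6j}$ and $w=(1-1/(2U^2))^{-1/2}$. To form $P_j$, introduce variables $z_1,z_2$, add $U(z_1+z_2)$ to the cost, and replace $q_0\le\omega^2$ by

$$w(q_0-z_1+z_2)\le w\omega^2,\qquad -2Uz_1\le0,\qquad -2Uz_2\le0 .$$

Apply (3.2) to $P_j$; its proof does not use the finiteness of the optimum value. Denote the multipliers of the three new rows by $r_0/w$, $s_1$ and $s_2$. The equations belonging to $z_1$ and $z_2$ give

$$s_1=\frac\rho2-\frac{r_0}{2U},\qquad s_2=\frac\rho2+\frac{r_0}{2U},\qquad\text{whence}\qquad \frac{r_0^2}{w^2}+s_1^2+s_2^2=r_0^2+\frac{\rho^2}2 .$$

Regard $r_0$ as the multiplier of $q_0\le\omega^2$ in LP($\omega$). The function $Q$ of $P_j$ is then the maximum of

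$$-2(\rho t+b^Tr)-\tfrac32\rho^2-|r|^2\tag{3.7}$$

over the cone in (3.2), under the further restriction $r_0\le U\rho$. Define $Q_\infty(t)$ as the maximum without this restriction. It does not depend on $j$.

Inserting two thirds of the maximizer of (3.2) in (3.7) shows that $Q_\infty\ge\frac23Q$. At the unrestricted maximizer of (3.7), stationarity under scaling gives

$$Q_\infty=\tfrac32\rho^2+|r|^2=-\rho t-b^Tr .$$

Here $b\ge0$, because the origin is admissible. For $t<0$ it follows that $r_0\sqrt{Q_\infty}\le Q_\infty\le\rho|t|$.

Now let $t\le-\tau_j$. Convexity, $S(0)=0$ and (3.4) give $S(t)/|t|\ge S(-\tau_j)/\tau_j\ge\tau_j/(2\lambda^4)$. Therefore

$$r_0\le2\rho|t|/S(t)\le4\lambda^4\rho/\tau_j\le U\rho .$$

The restriction is thus satisfied, which proves (a). Since $Q_\infty(-\tau_j)>0$, we also have $\bar v_j>-\tau_j$.

Finally let $g=1/(2U)$, which is at least $\omega$. The point $x^g$ with $z_1=g^2$ and $z_2=0$ is admissible for $P_j$. Its cost is $-1/(4U)\le-2\tau_{j+1}$, which completes (b). ∎

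## 4. GLOBAL CONVERGENCE BEHAVIOUR OF ITERATION ALGORITHMS

We first derive the two lower bounds, and then turn to the circumstances in which the tangent method is fast.

### 4.1 The Tangent Method in the Worst Case

**THEOREM 4.1.**

(a) On LP($\omega$), started at $t_0=-1$, the tangent method takes more than $(\log_\lambda(1/\omega)-3)/5$ steps.

(b) Let $T(m,n)$ be its greatest number of steps, over all starting values, on linear problems with $X=R^n$ and at most $m$ inequalities. For even $n$ and $m\ge4n$,

$$\frac{(m/n)^{n/2}-3}{5}<T(m,n)\le\left(\frac{em}{n}\right)^{n}.\tag{4.1}$$

(c) For every $d\ge2$ there is a linear program with rational data, at most $5d$ equations and at most $7d$ bounded variables, on which the LP-Newton method takes more than $(2^d-3)/5$ steps.

*Proof.* (a) Let $-1\le t\le-\lambda^3\omega$, and write $\psi(t)=\kappa t$. Since $t<\psi(t)\le\bar v<0$, we have $0<\kappa<1$. Put $\eta=1/(4\lambda^4)$, so that $S(t)\ge2\eta t^2$ by (3.4). The tangent at $t$ lies below the graph of $S$. Evaluating both at $\eta t$ gives

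$$S(t)\,\frac{\eta-\kappa}{1-\kappa}\le S(\eta t)\le\eta^2t^2 .$$

If $\kappa<\eta$, this implies $2\eta(\eta-\kappa)\le\eta^2$. In every case, therefore, $\kappa\ge\eta/2\ge\lambda^{-5}$. By induction, $|t_k|\ge\lambda^{-5k}$ and $t_k<\bar v$ whenever $\lambda^{-5k}\ge\lambda^3\omega$.

(b) For the lower bound take $d=n/2$, $K=\lfloor2m/n\rfloor-3\ge m/n$ and $\omega=\lambda^{-H}$ in (a).

For the upper bound, the set of constraints violated at $x(t_k)$ is a pattern at $t_k$. By Lemma 3.1 these sets are distinct for $k<T$, so $T$ is finite. After each $b_i$ is increased slightly, the points $x(t_k)$ lie in distinct open cells of an arrangement of at most $m$ hyperplanes. There are at most $\sum_{i\le n}\binom mi\le(em/n)^n$ such cells.

(c) Take $K=2$ and $\omega=\lambda^{-H}$, and turn each inequality into an equation by a slack variable. Give every variable the lower bound 0. Give $p_d$ the upper bound 1, and choose the other upper bounds so large that the box contains all the points $x^g$ together with their non-negative slacks.

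The upper estimates of Theorem 3.1 are unaffected. So is the lower estimate, because the residual of an equation is in modulus at least the violation of the original inequality. The LP-Newton method starts at the least cost on the box, which is $-1$, and the proof of (a) applies. ∎

Degeneracy is not the cause of this behaviour. The admissible set of LP($\omega$) is compact and has interior points, so nearby problems are solvable and $S$ varies continuously with the data. By convexity so does $S'$ where $S>0$, and hence so does each of the finitely many iterates used in (a). The bound therefore holds on an open set of data. That set contains primal and dual non-degenerate problems, to which the local theory of [4] applies.

Nor is the sum of squares essential. The proofs of Theorem 3.1 and of (a) apply unchanged to Newton's method for the least $l_p$ norm of the violations, $1\le p\le\infty$.

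### 4.2 Procedures Which Seldom Overshoot

**DEFINITION 4.1.** An *iteration procedure* selects trial values $t$ one after another. For each it is told $Q(t)$ and all one-sided derivatives of $Q$ at $t$, and it finally announces an estimate of $\bar v$. It may use the dimensions, all earlier answers and random numbers, but it receives no other information about the problem. A trial value $t>\bar v$ is an *overshoot*.

Since $\rho=-Q'/2$, the definition covers the Morrison, Staha, tangent and interpolation rules studied in [4]. It also covers the inverse interpolation and Halley rules suggested there, and safeguarded combinations of these.

**THEOREM 4.2.** For every iteration procedure and all integers $T,k\ge0$, one of the problems $P_j$ of Lemma 3.3 has the following property. The probability that the procedure finds $\bar v$ with relative error less than $1/3$, using at most $T$ trials of which at most $k$ overshoot, is at most

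$$(T+1)^{k+1}/J .$$

*Proof.* Let $F(T,k)$ be the greatest number of the $P_j$ on which one deterministic procedure succeeds within these limits, and put $F(T,-1)=0$. By Lemma 3.3(b), $|\bar v_j|>2|\bar v_{j+1}|$. No estimate is therefore acceptable for two problems, and $F(0,k)\le1$.

Consider the first trial $t$. If $t\ge0$, it overshoots on every problem and all the answers are zero. Otherwise choose the integer $i$ with $-\tau_i\le t<-\tau_{i+1}$. On every $P_j$ with $j>i$ the answer is that of $Q_\infty$. On every $P_j$ with $j<i$ the trial overshoots and the answer is zero. At most one problem remains, so

$$F(T,k)\le F(T-1,k)+F(T-1,k-1)+1 .$$

Induction gives $F(T,k)\le(T+1)^{k+1}$. For a randomized procedure, apply this bound to each outcome of its random numbers and average over $j$. ∎

With $K=2$ the problems have $n=2d+2$ variables and at most $5d+2$ inequalities, while $J=\lfloor(2^d-1)/6\rfloor$. For success with probability $1/2$, a bounded number of overshoots thus forces exponentially many minimizations. A polynomial number of minimizations forces $\Omega(n/\log n)$ overshoots.

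### 4.3 Integer Constraint Matrices

**THEOREM 4.3.** Let MP be linear, with any polyhedron $X$. Suppose the $M\times n$ matrix $A$ of Section 3 has integer entries of modulus at most $a\ge1$. Then, for all real $b$ and $c$ with $\bar v$ finite and every $t_0\le\bar v$, the tangent method stops after

$$T=O\big(Mn^2(M+n)\log(2Ma)\big)\tag{4.2}$$

steps, where the implied constant is absolute.

*Proof.* Put

$$G=\begin{pmatrix}0&A^T\\A&-D\end{pmatrix},\qquad \Delta=(Ma)^{2n}.$$

Because $D$ is diagonal, a non-zero term in the expansion of a minor of $G$ is determined by its entries in the first $n$ rows and the first $n$ columns. There are at most $M^{2n}$ such terms, each of modulus at most $a^{2n}$. All minors of $G$ are therefore bounded by $\Delta$.

Write $\rho_k=\rho(t_k)$. Suppose $t_{k+1}<\bar v$, and let $I$ be a pattern at $t_k$. The system $\Sigma(I,\rho_k)$ is solvable. By Lemmas 2.1(b) and 3.1, $\Sigma(I,\rho_{k+1})$ is not.

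Write $\Sigma(I,\rho)$ as a system of inequalities $E\binom xr\le e(\rho)$. Each row of $E$ is, up to sign, a row of $G$ or a unit row, so the minors of $E$ are also bounded by $\Delta$. The non-zero entries of $e(\rho)$ are among the $\pm b_i$ and $\pm\rho c_j$, each occurring at most once with each sign.

By Farkas' lemma, some extreme ray $w$ of the cone $\{w\ge0\mid w^TE=0\}$ satisfies

$$w^Te(\rho_{k+1})<0\le w^Te(\rho_k).$$

By Cramer's rule $w$ may be taken integral with entries at most $\Delta$. Then $w^Te(\rho)=y^Tb+\rho z^Tc$ for integral vectors $y,z$ with entries of modulus at most $\Delta$. This affine function of $\rho$ has a zero

$$\rho_k^*=|y^Tb|/|z^Tc|\in(\rho_{k+1},\rho_k].\tag{4.3}$$

By Lemma 2.2, all positive quotients of this form are covered by $Mn$ intervals. In each the ratio of the end points is $\Theta^*=(M\Delta)^M(n\Delta)^n$. By Lemma 2.1(c), $\rho_{k+2}^*\le\rho_{k+1}/4<\rho_k^*/4$. Each interval therefore contains at most $2+\log_2\Theta^*$ of the numbers $\rho_k^*$. It follows that $T\le1+Mn(2+\log_2\Theta^*)$, which gives (4.2). ∎

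In particular, on minimum cost flow and multicommodity flow problems the LP-Newton method takes a number of steps polynomial in the dimensions, for arbitrary real costs, capacities and demands.

The factor $\log(2Ma)$ cannot be replaced by a smaller power of itself, whatever polynomial in $M$ and $n$ multiplies it. To see this, take LP($\lambda^{-H}$) with $K=2$. The substitution $x=\lambda^{2H}x'$ leaves $Q$ unchanged and makes the matrix integral with $\log a=O(d2^d)$, while $T=\Omega(2^d)$.

### 4.4 Randomly Perturbed Right Hand Sides

We return to the convex problem MP. Let $\varphi(y)$ denote its optimum value for the right hand side $y\in R^m$, with $\varphi(y)=\infty$ if there is no admissible point. The epigraph of $\varphi$ is the closed convex set $Z$.

**THEOREM 4.4.** Let $b$ be uniformly distributed on a cube of side $\sigma$ with edges parallel to the axes. Suppose that $t_0\le\varphi\le t_0+W$ wherever $\varphi$ is finite on the cube, where $W\ge\sigma$. Let $0<\delta<1$, and put

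$$\Gamma=\frac{12mW}{\delta\sigma},\qquad k_0=\lceil3\log_2\Gamma\rceil .$$

With probability at least $1-\delta$, either MP has no admissible point or the tangent method satisfies both of the following:

(a) $\bar v-t_{k_0+j}\le W\,2^{-2^j}$ for every $j\ge0$;

(b) if MP is linear, with $M$ inequalities in all, then $T\le k_0+\lceil\log_2M\rceil+1$.

When $X$ is compact, one may take $t_0=\min_Xf_0$ and for $W$ any number that is at least $\sigma$ and at least the range of $f_0$ on $X$.

*Proof.* Dividing all the $f_i$, $b$ and $t$ by $W$, we may assume $W=1$. Put $h=1/\Gamma$ and $\Lambda=3/h^2$.

Fix all coordinates of $b$ except $b_i$. Within the cube, $\varphi$ is finite on an interval of this line, where it is convex and varies by at most 1. At distance $h$ or more from the ends its slopes have modulus at most $1/h$. Its second derivative on that inner interval is thus a measure $\nu$ of mass at most $2/h$. We discard the values $b_i$ in the interval for which:

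(i) $b_i$ is within $2h$ of an end;

(ii) $\nu((b_i-s,b_i+s))>\Lambda s$ for some $s>0$; or

(iii) MP is linear and $b_i$ is within $h2^{-M}$ of a change of slope.

The first set has measure at most $4h$, and by Theorem 2.1 so has the second. In the linear case $\varphi$ is, where finite, a maximum of affine functions indexed by the basic dual solutions. There are at most $2^M$ of these, so the third set has measure at most $2h$.

Summing over $i$, the probability that some coordinate is discarded is at most $12mh/\sigma=\delta$. Suppose from now on that none is, and that $\varphi(b)$ is finite.

By (i), $b$ is interior to the domain of $\varphi$. Hence $\varphi$ has a subgradient $-\bar u$ at $b$, and $|\bar u_i|\le1/h$. Put

$$\chi(y)=\varphi(b+y)-\varphi(b)+\bar u^Ty\ge0 .$$

By (ii), $\chi(\pm se_i)\le\Lambda s^2/2$ for $0\le s\le h$, where $e_i$ is the $i$-th unit vector. Every $y$ is a convex combination of the points $\pm\|y\|_1e_i$. Therefore

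$$\chi(y)\le\tfrac12\Lambda m|y|^2\qquad\text{when }\sqrt m\,|y|\le h.\tag{4.4}$$

In particular $-\bar u$ is the only subgradient at $b$.

Let $t<\bar v$ and $u=r/\rho$, with $r$ as in Section 2, so that $N^2=1+|u|^2$. By (2.4), $-u$ is a subgradient of $\varphi$ at $b+r$. Monotonicity of subgradients gives $(\bar u-u)^Tu\ge0$, and so $|u|\le|\bar u|$. Thus

$$1\le N(t)\le\bar N:=(1+|\bar u|^2)^{1/2}\le2\sqrt m/h.\tag{4.5}$$

Put $L=2\Lambda m=6m/h^2$, and suppose $LS(t)\le1$. The vector $\bar u-u$ is a subgradient of $\chi$ at $r$. Move from $r$ a distance $|r|$ in its direction and apply (4.4), which is permissible since $2\sqrt m\,|r|\le2\sqrt m/L\le h$. This gives

$$|\bar u-u|\le L|r|\le LS(t).$$

When $r=0$ the same conclusion follows from the uniqueness of $\bar u$. If $\psi(t)<\bar v$, Lemma 2.1(c) and (4.5) now yield

$$S(\psi(t))\le S(t)\,(\bar N-N(t))\le S(t)\,|\bar u-u|\le LS(t)^2.\tag{4.6}$$

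The inequalities (4.6) also hold when $\psi(t)=\bar v$, since the left side is then zero.

We have $\rho(t_0)\le\bar v-t_0\le1$, so Lemma 2.1(c) gives $S(t_k)\le4^{-k}\bar N$. Since $L\bar N\le\Gamma^5$ and $4^{k_0}\ge\Gamma^6$, it follows that $LS(t_{k_0})\le1/2$. By (4.6),

$$LS(t_{k_0+j})\le2^{-2^j}.\tag{4.7}$$

As $|S'|\ge1/\bar N$ below $\bar v$, we have $\bar v-t\le\bar NS(t)\le LS(t)$. This proves (a).

In the linear case, (iii) and convexity show that $\chi(y)=0$ for $\|y\|_1\le h2^{-M}$. If $2^j\ge M$ and the method has not stopped at step $k_0+j$, then (4.7) places $r$ in the interior of that set. Hence $u=\bar u$, and by (4.6) the next iterate is $\bar v$. This proves (b). ∎

Integrating (b) over $\delta$, and counting no steps when there is no admissible point, we obtain for linear problems

$$\mathbb E\,T\le3\log_2(12mW/\sigma)+\log_2M+8.\tag{4.8}$$

Nothing is assumed here about the constraint matrix.

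The order $\log(W/\sigma)$ cannot be improved. Take LP($\omega$) with $d=1$ and $K=\lceil\log_8(1/\sigma)\rceil$, place every constraint except $q_0\le\omega^2$ in $X$, and draw $\omega^2$ from $[\sigma,2\sigma]$. Theorem 3.1 still holds. For small $\sigma$, Theorem 4.1(a) then gives $\Omega(\log(1/\sigma))$ steps, with $W=1$ and $M=O(\log(1/\sigma))$.

## 5. CONCLUDING REMARKS

The tangent method, and with it the LP-Newton method, has been shown to need exponentially many steps on some linear programs. Among procedures that see only $Q$ and its derivatives, a polynomial bound in the dimensions would require many overshoots. The tangent method is nevertheless polynomial in the size of an integer constraint matrix, and it needs logarithmically many steps on average under the perturbation of Theorem 4.4.

The lower bounds rest on the difference between the true multiplicity of the zero of $Q$ and the multiplicity it appears to have at a distance. The double zero identified in [4] governs the final approach. Before that, a linear program of size $O(d)$ can display a fourth order zero over about $2^d$ successive scales.

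All the counts concern outer steps with exact inner minimization, so the upper bounds do not by themselves bound the arithmetic work. Theorem 4.2 says nothing about procedures that inspect the problem data or the minimizers, or that alter the weights in (2.2). The gap between the exponents $n/2$ and $n$ in (4.1), and the correct degree of the polynomial in (4.2), remain to be determined.
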